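\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{A quantum-inspired algorithm for statistical leverage scores\\ with optimal dependence on the spectral tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and best rank-$k$ approximation $A_k$, and let it be stored in the binary trees that quantum-inspired algorithms use for sampling. Known algorithms for the leverage scores of $A$ in this setting, classical or quantum, pay a power of $K=\|A\|_F^2/\sigma_k^2$, even when $A=A_k$. We ask whether this is necessary if the partial sums in the trees are read as data. We assume a condition on the leading right singular subspace that almost every subspace satisfies once $n\ge k(k+1)/2$. Then the Frieze--Kannan--Vempala error $\|A\|_F^2/\sqrt p$ for $p$ samples can be replaced by $\|A\|_F\|A-A_k\|_F/\sqrt p$, up to logarithms and a factor depending on the subspace. Given a spectral gap, the rank-$k$ leverage scores can therefore be approximated within $\epsilon$ at a cost proportional to $1+K\tau/\epsilon^2$, where $\tau=\|A-A_k\|_F^2/\sigma_k^2$. We prove that this dependence is optimal. For exact rank $r$, a deterministic algorithm gives exact scores after $O(r^3\log m)$ reads, whatever the condition number, and this is also optimal. A quadratic dependence on the condition number returns for every subspace that violates the condition, and also if the trees are used only for sampling.

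\medskip\noindent
{\small{\bf Keywords:} Statistical leverage scores, Sample model, Partial-sum trees, Condition number, Lower bounds.}
\end{abstract}

\section{Introduction}\label{sec:intro}
The leverage score of a row tells how hard it is to replace that row by the others. The scores have long served to flag influential observations in regression \cite{HW78}, and they are the standard sampling weights of randomized linear algebra. Sketching algorithms \cite{DMMW12,CW13} approximate them at a cost that does not depend on the condition number, but they read the whole matrix.

Sublinear algorithms behave differently. Let $K$ be the squared ratio of $\|A\|_F$ to the smallest relevant singular value. Liu and Zhang \cite{LZ17} gave a quantum algorithm for sparse matrices. For a matrix stored in the binary trees of Kerenidis and Prakash \cite{KP17}, the quantum algorithm of Shao \cite{Shao23} estimates a score within $\epsilon$ at cost $\tilde O(\sqrt K/\epsilon)$. Tang \cite{Tang19} observed that the same trees support the classical sampling method of Frieze, Kannan and Vempala \cite{FKV04}. Zuo and Xiang \cite{ZX21} applied this method to leverage scores, with running time $\tilde O(k^6K^{12}/\epsilon^{12})$ for rank $k$. By the analysis of Chepurko et al.\ \cite{CCHLW22}, $\tilde O(K/\epsilon^2)$ sampled rows are enough; see \cite{BT24} for general matrix functions. For sampling from the solution of a linear system there are worst-case lower bounds $\tilde\Omega(K)$ \cite{MS24} and $\tilde\Omega(K^2)$ \cite{CHKO26}. All of these costs grow polynomially with the condition number, although leverage scores depend only on the column space.

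Zuo and Xiang describe the trees explicitly, and in their conclusion they name the dependence on the condition number and on $\epsilon$ as the weak point of their algorithm. Like the other classical algorithms above, theirs uses the inner nodes of the trees only to steer a random walk. But each node holds an exact sum over many rows. This suggests our question: \emph{how much do the numbers already stored in the trees say about the leverage scores?} We show that for almost all matrices they remove the dependence on $K$ and $\epsilon$, except to the extent that the matrix fails to have low rank. Our algorithm forms the usual sampled estimate of $A^TA$ and corrects it to agree with the stored column norms. The correction must lie close to the leading right singular subspace, which is unknown. Its weak directions may be carried by rows that are never sampled. We show that the nodes next to the sampled paths either certify that a good correction exists or lead to such a row.

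Several ingredients have precedents. Exact norms were used to improve sketched inner products in \cite{LHC06,WBSD16}. Recovering a quadratic form from known lengths is the metric step of Tomasi and Kanade \cite{TK92}, and the obstruction to it is the ``conic at infinity'' of rigidity theory \cite{Con05}. We claim no novelty for this linear algebra. Our weighted norm is of the kind used in reweighted least squares for rank minimization \cite{MF12}, and the determinant potential is used as in online row sampling \cite{CMP16}. Trees that explicitly store partial Gram matrices appear in \cite{GKMV19}. Our contributions are the search for the missing directions in the unmodified trees, the resulting error bound, and the matching lower bounds.

We need two definitions.

\begin{Definition}\label{def:scores}
Let $A_k=U_k\Sigma_kV_k^T$ be the truncated singular value decomposition of $A$, where $\sigma_k>\sigma_{k+1}$. The rank-$k$ statistical leverage scores are $\ell_i^{(k)}=\|(U_k)_{i,:}\|^2$, $i\in[m]$. If $k$ is the rank of $A$, we write $\ell_i$, and $\max_i\ell_i$ is the coherence.
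\end{Definition}

\begin{Definition}\label{def:gamma}
For a subspace $\V\subseteq\R^n$ with orthogonal projector $\Pi$, let
\[
\gamma(\V)=\min\{\|\diag Z\|:\ Z=Z^T=\Pi Z\Pi,\ \|Z\|_F=1\}\in[0,1].
\]
Vectors $y_j\in\R^r$, $j\in J$, are \emph{quadric-free} if no symmetric $Q\ne0$ has $y_j^TQy_j=0$ for all $j\in J$. A set $J$ of columns of a rank-$r$ matrix $A=XY^T$, $Y\in\R^{n\times r}$, is quadric-free if the corresponding rows of $Y$ are.
\end{Definition}

If the columns of $Y$ are a basis of $\V$, then writing $Z=YQY^T$ shows that $\gamma(\V)>0$ exactly when the rows of $Y$ are quadric-free. Put $D_k=k(k+1)/2$. Almost every $k$-dimensional subspace has $\gamma>0$ when $n\ge D_k$, and none does when $n<D_k$ (Lemma \ref{lem:generic}).

Throughout, $a_i\in\R^n$ is the $i$-th row of $A$ written as a column, $x\circ y$ is the entrywise product, and $\diag Z$ is the vector of diagonal entries. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi^\perp=I-\Pi$, and $\V_k$ for the range of $V_k$. The condition number $\kappa$ is the ratio of the largest to the smallest nonzero singular value. A \emph{read} returns one entry of $A$ or one node of a tree. Our main results are the following.

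\begin{Theorem}\label{thm:main}
Let $A\in\R^{m\times n}$ satisfy $\sigma_{k+1}^2\le\sigma_k^2/2$. Suppose we are given $\epsilon\in(0,1)$ and bounds $0<\sigma\le\sigma_k$, $\rho\ge\|A-A_k\|_F$ and $0<\gamma\le\gamma(\V_k)$. Put $K=\|A\|_F^2/\sigma^2$ and $\tau=\rho^2/\sigma^2$. Algorithm \ref{alg:scores} makes
\[
O\left(\frac{nk^4}{\gamma^2}\Big(1+\frac{K\tau}{\epsilon^2}\Big)\log^4\frac{2K}{\epsilon}\,\log^2m\right)
\]
reads, and then returns an estimate $\tilde\ell_i$ for any $i$ with $n$ more reads. With probability at least $0.9$, we have $|\tilde\ell_i-\ell_i^{(k)}|\le\epsilon$ for all $i\in[m]$.
\end{Theorem}

\begin{Theorem}\label{thm:exact}
Let $A$ have rank $r$, and let a quadric-free set of $d$ columns be given. The deterministic Algorithm \ref{alg:exact} makes $O(dr\log m)$ reads. Afterwards it can
\begin{enumerate}
\item[a)] return any $\ell_i$ exactly, with $r$ reads;
\item[b)] sample $i$ with probability exactly $\ell_i/r$, with $O(d\log m)$ reads;
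\item[c)] list all rows with $\ell_i\ge\epsilon$, and so find the coherence within $\epsilon$, with $O(dr\epsilon^{-1}\log m)$ reads.
\end{enumerate}
\end{Theorem}

For almost every row space any $D_r$ columns will do in Theorem \ref{thm:exact}, whatever the left singular vectors and singular values are. The cost is then $O(r^3\log m)$. Likewise, the factor $n$ disappears from Theorem \ref{thm:main} when the right singular vectors are random (Corollary \ref{cor:haar}). For fixed $k$, $n$ and $\gamma$, and up to logarithms, Theorem \ref{thm:main} improves on the classical bound $K/\epsilon^2$ when $\tau\ll1$, and on the quantum bound $\sqrt K/\epsilon$ when $\tau\ll\epsilon/\sqrt K$.

Both theorems are sharp. The term $K\tau/\epsilon^2$ is necessary already for $k=2$, $n=3$ and constant $\gamma$ (Theorem \ref{thm:lbtail}). Any algorithm whose cost is independent of $\kappa$ needs $\Omega(r^3\log m)$ reads, even for one score and constant error (Theorem \ref{thm:lbexact}). Moreover, $\Omega(\kappa^2)$ accesses are needed at $\tau=0$ if $\gamma(\V_k)=0$ (Theorem \ref{thm:lbquadric}) or if inner nodes cannot be read (Theorem \ref{thm:lbsample}).

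Section \ref{sec:model} fixes the input model. Section \ref{sec:alg} states the algorithms and Section \ref{sec:analysis} analyzes them. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} concludes.

\section{Sample model and data structure}\label{sec:model}
After padding with zero rows, let $m=2^h$ with $h\ge1$. A \emph{node} $\nu$ is a dyadic interval of $[m]$. The root is $o=[m]$, the leaves are the single rows, and $\nu^-$ is the parent of $\nu$. Put
\[
s_\nu=\sum_{i\in\nu}a_i\circ a_i\in\R^n,\qquad \mu_\nu=\sum_{i\in\nu}\|a_i\|^2=\sum_{j=1}^n(s_\nu)_j .
\]
In particular, $s_o=\diag(A^TA)$.

\begin{Assumption}\label{ass:tree}
One read returns an entry $A_{i,j}$ or a number $(s_\nu)_j$.
\end{Assumption}

The numbers $(s_\nu)_j$ are the nodes of the tree used to sample from column $j$; see \cite[Section 2]{ZX21} and \cite{KP17,Tang19}. Changing one entry changes $O(\log m)$ of them. We store nothing else. As in these works, arithmetic on real numbers is exact.

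In the lower bounds we allow more. A read may also return $\sum_{i\in\nu,\,j\in J}A_{i,j}^2$ for any node $\nu$ and any interval $J$ of columns. This covers all nodes of the column trees, the row trees, and the trees over the row and column norms. A length-squared sample costs $O(\log mn)$ such reads.

By the \emph{sample model} we mean the usual weaker interface. It gives entries, norms of whole rows and columns, and $\|A\|_F$. It also gives length-squared samples of a row, of a column, and of an entry in a given row or column.

The next lemma shows that the hypothesis on $\gamma$ is typically satisfied.

\begin{Lemma}\label{lem:generic}
For $Y\in\R^{n\times k}$ with rows $y_j$, let $\Phi_J=\sum_{j\in J}y_jy_j^T$.
\begin{enumerate}
\item[a)] For almost every $Y$, the matrices $\Phi_{J_1},\dots,\Phi_{J_t}$ are linearly independent whenever $t\le D_k$ and the sets $J_1,\dots,J_t$ are disjoint and nonempty. In particular, any $D_k$ rows are quadric-free. Fewer than $D_k$ vectors never are.
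\item[b)] There are absolute constants $c,C>0$ such that, for $n\ge Ck^2$, a uniformly random $k$-dimensional subspace of $\R^n$ has $\gamma\ge c/\sqrt n$ with probability at least $0.99$.
\end{enumerate}
\end{Lemma}

\begin{proof}
a) Vectors $y_j$ are quadric-free exactly when the $y_jy_j^T$ span the $D_k$-dimensional space of symmetric matrices. The $D_k$ vectors $e_a$ and $e_a+e_b$, $a<b$, have this property. Place a different one of them in each of $J_1,\dots,J_t$, and set the other rows to zero. For this $Y$ the matrices are independent. Hence their Gram determinant is a nonzero polynomial in $Y$.

b) Let the subspace be the range of a standard Gaussian $Y$. The Carbery--Wright inequality \cite{CW01} gives $\Pr(|f|\le t)=O(\sqrt t)$ for a quadratic polynomial $f$ of Gaussians with $\E f^2\ge1$. If $\|Q\|_F=1$, then $y^TQy$ has variance $2$. So for an absolute $c_0>0$, each set $\{y:|y^TQy|\ge c_0\}$ has probability at least $1/2$. These sets are unions of two half-spaces in the variable $yy^T$, so their VC dimension is $O(k^2)$. By the VC theorem and the standard bound on the norm of a Gaussian matrix \cite{Ver18}, with probability $0.99$ each of the sets contains at least $n/4$ of the $y_j$, and $\|Y\|\le3\sqrt n$. Then $Z=YQY^T$ has $\|\diag Z\|\ge c_0\sqrt n/2$ and $\|Z\|_F\le9n$.
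\end{proof}

\section{Algorithm description}\label{sec:alg}
\subsection{Subsampling algorithm}
Scale $A$ so that $\|A\|_F=1$. A \emph{random path} starts at the root and moves from each node to its child $\nu$ with probability $\mu_\nu/\mu_{\nu^-}$. It ends at row $i$ with probability $\|a_i\|^2$. If $p$ independent paths end at $i_1,\dots,i_p$, the estimator of \cite{FKV04} is
\begin{equation}\label{eq:fkv}
\hat C_0=\frac1p\sum_{t=1}^p\frac{a_{i_t}a_{i_t}^T}{\|a_{i_t}\|^2}.
\end{equation}
It is unbiased for $A^TA$. Bounding the variance of one term by its second moment gives, for every fixed orthogonal projector $\Pi$,
\begin{equation}\label{eq:var}
\E\|\Pi^\perp(\hat C_0-A^TA)\|_F^2\le\frac1p\sum_i\|\Pi^\perp a_i\|^2=\frac{\|A\Pi^\perp\|_F^2}{p}.
\end{equation}
The case $\Pi=0$ is the bound used in \cite{ZX21}. If $\Pi$ projects onto $\V_k$, then \eqref{eq:var} says that the error outside $\V_k$ is already proportional to the tail. The error inside $\V_k$ shows up on the diagonal, which we know exactly.

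We do not know $\V_k$, so we keep a positive definite matrix $M$ that is large only in directions close to it. For $x\in\R^n$ define
\begin{equation}\label{eq:norm}
|x|_M=\min\{\|M^{-1/2}Z\|_F:\ Z=Z^T,\ \diag Z=x\}.
\end{equation}
This is a quotient of a Euclidean norm, so it comes from an inner product on $\R^n$. The norm and the minimizer are found by linear least squares. Taking $Z=a_ia_i^T$ gives
\begin{equation}\label{eq:leaf}
|a_i\circ a_i|_M\le\|a_i\|\,\|M^{-1/2}a_i\|.
\end{equation}

\begin{algorithm}[H]
\caption{Subsampling with diagonal correction.}\label{alg:gram}
\begin{algorithmic}[1]
\REQUIRE $A$ with $\|A\|_F=1$, integers $k,p\ge1$, and $\eta\in(0,1]$.
\ENSURE An estimate $\hat C$ of $A^TA$.
\STATE Set $T=\lceil k\log_2(1+\eta^{-2})\rceil+2$, $\Lambda=40T\sqrt h$ and $M=\eta^2I$.
\FOR{$T$ rounds}
\STATE Draw $p$ fresh random paths, reading $s_\nu$ for both children of every inner node visited. Form $\hat C_0$ by \eqref{eq:fkv}.
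\STATE For each such child $\nu$ with $\mu_\nu>0$, let $N_\nu$ be the number of paths through $\nu^-$, and set
\[
\omega_\nu=\frac{N_\nu}{p\,\mu_{\nu^-}}\cdot\frac{|s_\nu|_M^2}{\mu_\nu}.
\]
Set $\omega_\nu=0$ for all other nodes, and let $W=\sum_\nu\omega_\nu$.
\IF{$W\le\Lambda^2$}
\STATE Let $Z$ attain \eqref{eq:norm} for $x=s_o-\diag\hat C_0$. Return $\hat C=\hat C_0+Z$.
\ELSE
\STATE Choose a node $\nu$ with probability $\omega_\nu/W$. Descend from it to a leaf $i$, choosing each child $\nu'$ with probability proportional to $|s_{\nu'}|_M$.\label{step:descend}
\STATE Set $u=a_i/\|M^{-1/2}a_i\|$ and replace $M$ by $M+uu^T$.
\ENDIF
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The sum $W$ includes children that no path entered. This is how the algorithm notices rows whose norm is too small for them to be sampled. The algorithm makes $O(nphT)$ reads, and its number of arithmetic operations is larger by a factor polynomial in $n$.
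\end{remark}

\subsection{Statistical leverage scores algorithms}
From $\hat C$ we build an approximate left singular matrix of the same form as in \cite{FKV04,ZX21}.

\begin{algorithm}[H]
\caption{Approximate statistical leverage scores.}\label{alg:scores}
\begin{algorithmic}[1]
\REQUIRE $A$, $k$, and $\epsilon,\sigma,\rho,\gamma$ as in Theorem \ref{thm:main}.
\ENSURE Estimates $\tilde\ell_i$ on request.
\STATE Read $s_o$ and rescale $A$, $\sigma$ and $\rho$ so that $\|A\|_F=1$.
\STATE Set $\eta=\min\{1,\max\{\sqrt{\tau/K},\epsilon/K\}\}$. With $T$ as in Algorithm \ref{alg:gram}, set $p=\lceil T^3h\,(16000\,\eta K/(\gamma\epsilon))^2\rceil$ and run Algorithm \ref{alg:gram}.
\STATE Let the diagonal matrix $\hat\Sigma^2$ hold the $k$ largest eigenvalues of $\hat C$, and let $\hat V$ hold orthonormal eigenvectors for them. These define $\hat U=A\hat V\hat\Sigma^{-1}$ implicitly.
\STATE On request $i$, read $a_i$ and return $\tilde\ell_i=\|\hat U_{i,:}\|^2$.
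\end{algorithmic}
\end{algorithm}

When there is no tail, the random search can be replaced by a binary search.

\begin{algorithm}[H]
\caption{Exact statistical leverage scores.}\label{alg:exact}
\begin{algorithmic}[1]
\REQUIRE A quadric-free set $J$ of $d$ columns. Write $B=A_{:,J}$, with rows $b_i$, and restrict each $s_\nu$ to $J$.
\ENSURE The scores $\ell_i$ on request.
\STATE Set $\mathcal I=\emptyset$. Throughout, let $\mathcal H=\mathrm{span}\{b_i\circ b_{i'}:i,i'\in\mathcal I\}$.
\WHILE{$s_o\notin\mathcal H$}
\STATE Walk from the root to a leaf $i$ through nodes with $s_\nu\notin\mathcal H$. Read $b_i$ and add $i$ to $\mathcal I$.
\ENDWHILE
\STATE Find a symmetric $Q$ such that $Z=B_{\mathcal I,:}^TQB_{\mathcal I,:}$ has diagonal $s_o$.\label{step:solve}
\STATE On request $i$, return $b_i^TZ^+b_i$, where $Z^+$ is the pseudoinverse.
\end{algorithmic}
\end{algorithm}

\begin{remark}
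Algorithm \ref{alg:exact} does not need the rank $r$. Suppose $n\ge D_r$ and an upper bound $k\ge r$ is known. By Lemma \ref{lem:generic}, the first $\min(n,D_k)$ columns are quadric-free for almost every row space.
\end{remark}

\section{Algorithm analysis}\label{sec:analysis}
The first lemma says that a symmetric matrix with zero diagonal is controlled by its part outside $\V$.

\begin{Lemma}\label{lem:rigid}
Let $\Pi$ project onto $\V$, with $\gamma(\V)>0$. If $\Delta$ is symmetric and $\diag\Delta=0$, then $\|\Delta\|_F\le2\|\Pi^\perp\Delta\|_F/\gamma(\V)$.
\end{Lemma}

\begin{proof}
Put $\Delta_1=\Pi\Delta\Pi$ and $\Delta_2=\Delta-\Delta_1=\Pi^\perp\Delta+\Pi\Delta\Pi^\perp$. Then $\|\Delta_2\|_F^2\le2\|\Pi^\perp\Delta\|_F^2$ and
\[
\gamma(\V)\|\Delta_1\|_F\le\|\diag\Delta_1\|=\|\diag\Delta_2\|\le\|\Delta_2\|_F.
\]
The claim follows from $\|\Delta\|_F^2=\|\Delta_1\|_F^2+\|\Delta_2\|_F^2$ and $\gamma(\V)\le1$.
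\end{proof}

The next two lemmas concern one round of Algorithm \ref{alg:gram}, conditioned on the earlier rounds, so that $M$ is fixed. The first treats a round that returns.

\begin{Lemma}\label{lem:mart}
For every $\lambda>0$,
\[
\Pr\Big(W\le\Lambda^2\ \text{ and }\ |s_o-\diag\hat C_0|_M^2>\lambda\Lambda^2/p\Big)\le1/\lambda.
\]
\end{Lemma}

\begin{proof}
Put $X_\nu=s_\nu/\mu_\nu$. The vector $s_\nu$ is the sum of the vectors at the two children, so $X_\nu$ is a martingale along a random path. It starts at $s_o$ and ends at $a_i\circ a_i/\|a_i\|^2$. Run the $p$ paths one after another, and let $\xi_1,\dots,\xi_{ph}$ be all the increments. Then
\[
\sum_t\xi_t=p\,(\diag\hat C_0-s_o).
\]
If step $t$ starts at the node $\nu$, define
\[
v_t=\sum_{\nu'}\frac{\mu_{\nu'}}{\mu_\nu}|X_{\nu'}|_M^2,
\]
where $\nu'$ runs over the children of $\nu$ with $\mu_{\nu'}>0$. The number $v_t$ is determined before step $t$, and it is at least the conditional expectation of $|\xi_t|_M^2$. Also $\sum_tv_t=pW$. Let
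\[
S=\sum_t\xi_t\,\mathbf 1[v_1+\dots+v_t\le p\Lambda^2].
\]
The terms are martingale differences in an inner product space, so $\E|S|_M^2\le p\Lambda^2$. If $W\le\Lambda^2$, then $S=\sum_t\xi_t$. Markov's inequality completes the proof.
\end{proof}

In the other case, the row that is added brings in little of the tail.

\begin{Lemma}\label{lem:select}
Put $u=0$ if the round returns. For every fixed orthogonal projector $P$ on $\R^n$,
\[
\E\|Pu\|\le\frac{\sqrt h}{\Lambda}\|AP\|_F.
\]
\end{Lemma}

\begin{proof}
Let $\pi_\nu$ be the probability that step \ref{step:descend} is reached and starts its descent at $\nu$. Then $\sum_\nu\pi_\nu\le1$. Since $\E N_\nu=p\mu_{\nu^-}$,
\begin{equation}\label{eq:pi}
\pi_\nu=\E\Big[\mathbf 1[W>\Lambda^2]\frac{\omega_\nu}{W}\Big]\le\frac{\E\omega_\nu}{\Lambda^2}=\frac{|s_\nu|_M^2}{\Lambda^2\mu_\nu}.
\end{equation}
By the triangle inequality, the descent moves from a node $\nu'$ to its child $\nu''$ with probability at most $|s_{\nu''}|_M/|s_{\nu'}|_M$. So from $\nu$ it reaches the leaf $i$ with probability at most $|a_i\circ a_i|_M/|s_\nu|_M$.

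Put $x_\nu=(\sum_{i\in\nu}\|Pa_i\|^2)^{1/2}$. We use \eqref{eq:leaf}, then the Cauchy--Schwarz inequality, and then \eqref{eq:pi}:
\[
\E\|Pu\|\le\sum_\nu\frac{\pi_\nu}{|s_\nu|_M}\sum_{i\in\nu}\|a_i\|\|Pa_i\|
\le\sum_\nu\frac{\pi_\nu\sqrt{\mu_\nu}}{|s_\nu|_M}\,x_\nu
\le\frac1\Lambda\sum_\nu\sqrt{\pi_\nu}\,x_\nu .
\]
The sums run over non-root nodes with $\mu_\nu>0$. Each row lies in $h$ non-root nodes, so $\sum_\nu x_\nu^2=h\|AP\|_F^2$. A second application of Cauchy--Schwarz gives the claim.
\end{proof}

We can now prove the tail-sensitive form of the Frieze--Kannan--Vempala bound. It needs no spectral gap and no bound on the condition number.

\begin{Theorem}\label{thm:gram}
Let $\|A\|_F=1$. Let $\V$ be any $k$-dimensional subspace with $\gamma(\V)>0$ whose projector satisfies $\|A\Pi^\perp\|_F\le\eta$. With probability at least $0.9$, Algorithm \ref{alg:gram}, which is not given $\V$, returns $\hat C$ with
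\[
\|\hat C-A^TA\|_F\le\frac{800\,T^{3/2}\sqrt h}{\gamma(\V)}\cdot\frac{\eta}{\sqrt p}.
\]
\end{Theorem}

\begin{proof}
Let $u_1,u_2,\dots$ be the vectors added to $M$. Apply Lemma \ref{lem:select} with $P=I$ and with $P=\Pi^\perp$, and sum over the rounds. Since $T\sqrt h/\Lambda=1/40$, Markov's inequality shows that
\begin{equation}\label{eq:good1}
\sum_t\|u_t\|\le1,\qquad\sum_t\|\Pi^\perp u_t\|\le\eta,
\end{equation}
except with probability $2/40$. Next use Lemma \ref{lem:mart} with $\lambda=40T$, the bound \eqref{eq:var}, and a union bound over the rounds. Except with probability $2/40$, a round that returns has
\begin{equation}\label{eq:good2}
|s_o-\diag\hat C_0|_M\le\Lambda\sqrt{40T/p},\qquad
\|\Pi^\perp(\hat C_0-A^TA)\|_F\le\eta\sqrt{40T/p}.
\end{equation}
Assume from now on that \eqref{eq:good1} and \eqref{eq:good2} hold.

We first show that some round returns. By \eqref{eq:good1}, the compression of $M/\eta^2$ to $\V$ always has eigenvalues at most $1+\eta^{-2}$. Its compression to $\V^\perp$ is the identity plus a positive semidefinite matrix of trace at most $1$. Fischer's determinant inequality gives
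\[
\det(M/\eta^2)\le e\,(1+\eta^{-2})^k<2^T.
\]
Each update has $u^TM^{-1}u=1$, so it doubles the determinant. Hence there are fewer than $T$ updates.

Now consider the round that returns. By \eqref{eq:good1}, $\|\Pi^\perp M^{1/2}\|^2=\|\Pi^\perp M\Pi^\perp\|\le2\eta^2$. Therefore
\[
\|\Pi^\perp Z\|_F\le\|\Pi^\perp M^{1/2}\|\,\|M^{-1/2}Z\|_F\le\sqrt2\,\eta\Lambda\sqrt{40T/p}.
\]
The matrix $\Delta=\hat C-A^TA$ has zero diagonal, and
\[
\|\Pi^\perp\Delta\|_F\le(1+\sqrt2\Lambda)\,\eta\sqrt{40T/p}\le400\,T^{3/2}\sqrt h\,\eta/\sqrt p.
\]
Lemma \ref{lem:rigid} completes the proof.
\end{proof}

Passing from the Gram matrix to the scores costs no further factor of the condition number.

\begin{Lemma}\label{lem:pert}
Let $\sigma_k>0$ and $\sigma_{k+1}^2\le\sigma_k^2/2$. If $\|\hat C-A^TA\|\le t\sigma_k^2$ with $t\le1/20$, then $\|\hat U\hat U^T-U_kU_k^T\|\le6t$.
\end{Lemma}

\begin{proof}
Put $\Delta=\hat C-A^TA$ and $\Pi=V_kV_k^T$. Weyl's inequality gives $\hat\Sigma^2\succeq0.95\,\sigma_k^2I$. Hence
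\[
\|\hat U^T\hat U-I\|=\|\hat\Sigma^{-1}\hat V^T\Delta\hat V\hat\Sigma^{-1}\|\le1.1t.
\]
The identity $\Pi^\perp\hat V\hat\Sigma^2=A^TA\,\Pi^\perp\hat V+\Pi^\perp\Delta\hat V$ gives $0.95\|\Pi^\perp\hat V\|\le0.5\|\Pi^\perp\hat V\|+t$. So the matrix
\[
R=(I-U_kU_k^T)\hat U=A\Pi^\perp\hat V\hat\Sigma^{-1}
\]
has $\|R\|\le\sqrt{0.5/0.95}\;t/0.45\le2t$. Write $\hat U=U_kF+R$, where $F$ is square. Then $F^TF=\hat U^T\hat U-R^TR$. Thus $\|FF^T-I\|=\|F^TF-I\|\le1.3t$ and $\|F\|\le1.04$. Finally,
\[
\|\hat U\hat U^T-U_kU_k^T\|\le\|FF^T-I\|+2\|F\|\|R\|+\|R\|^2\le6t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After rescaling, $\sigma^2=1/K$ and $\|A-A_k\|_F\le\eta$. By Theorem \ref{thm:gram} with $\V=\V_k$ and the choice of $p$, with probability at least $0.9$,
\[
\|\hat C-A^TA\|\le\frac{\epsilon}{20K}\le\frac{\epsilon}{20}\sigma_k^2.
\]
The differences $\tilde\ell_i-\ell_i^{(k)}$ are the diagonal entries of $\hat U\hat U^T-U_kU_k^T$, so Lemma \ref{lem:pert} bounds them all by $\epsilon$. Since $\eta\ge\epsilon/K$, we have $T=O(k\log(2K/\epsilon))$. Also $(\eta K/\epsilon)^2\le1+K\tau/\epsilon^2$. Substituting these into $O(nphT)$ gives the number of reads.
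\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Quadric-free vectors span $\R^r$, since a vector $v\neq0$ orthogonal to them all would give the quadric $Q=vv^T$. So $B$ has the same column space as $A$, and hence the same scores. Its row space $\V$ has $\gamma(\V)>0$.

If $s_\nu\notin\mathcal H$, the same is true of one of the children of $\nu$, so the walk reaches a leaf $i$. There $b_i\circ b_i\notin\mathcal H$, so $b_i$ is not in the span of the earlier rows. Hence there are at most $r$ walks, each with $O(d\log m)$ reads.

When the loop ends, $s_o\in\mathcal H$, so step \ref{step:solve} has a solution. The symmetric matrix $Z-B^TB$ has range in $\V$ and zero diagonal. Therefore $Z=B^TB$, and $b_i^TZ^+b_i=\ell_i$. It also follows that the rows in $\mathcal I$ span $\V$. Once $\V$ is known, $r$ suitable coordinates determine $b_i$. This proves a).

For any node, $Z_\nu=\sum_{i\in\nu}b_ib_i^T$ is the unique symmetric matrix with range in $\V$ and diagonal $s_\nu$. So $d$ reads give $\sum_{i\in\nu}\ell_i=\Tr(Z^+Z_\nu)$. A random descent with these weights proves b). For c), explore only the nodes of weight at least $\epsilon$. There are at most $r/\epsilon$ of them on each level.
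\end{proof}

Finally, we remove the dependence on $n$ in Theorem \ref{thm:main} for random right singular vectors. The left singular vectors remain arbitrary.

\begin{Corollary}\label{cor:haar}
There is an absolute constant $C$ with the following property. Let $A=A_0\mathcal O$, where $A_0$ is fixed, $\mathcal O$ is a uniformly random orthogonal matrix, and $n\ge Ck^2$. Let $\epsilon,\sigma,\rho,K,\tau$ be as in Theorem \ref{thm:main}, with $\tau\le1/400$. Put $d=\min\{n,\lceil C(k^2+k\tau/\epsilon^2)\rceil\}$. With probability at least $0.85$, Algorithm \ref{alg:scores} applied to the first $d$ columns makes
\[
O\Big(k^4d^2\,(1+K\tau/\epsilon^2)\log^4(2K/\epsilon)\log^2m\Big)
\]
reads and then gives every $\ell_i^{(k)}$ within $\epsilon$, with $d$ reads each.
\end{Corollary}

\begin{proof}
Let $B$ be $\sqrt{n/d}$ times the first $d$ columns of $A$. The full basis $v_1,\dots,v_n$ of right singular vectors of $A$ can be taken uniformly random. Let $\tilde v_a$ be $\sqrt{n/d}$ times the first $d$ coordinates of $v_a$, and let $\Gamma_{ab}=\tilde v_a^T\tilde v_b$. Then $\Gamma$ is $n/d$ times a uniformly random projector of rank $d$. Thus $\E\Gamma=I$, and each entry has variance at most $2/d$.

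Write $B=L+E$ with $L=U_kU_k^TB$. By Markov's inequality, for large $C$ the following all hold with probability at least $0.96$:
\[
(\Gamma_{ab})_{a,b\le k}\succeq\tfrac12I,\quad
\|B\|_F\le10\|A\|_F,\quad
\|E\|_F\le10\rho,\quad
\sum_{a>k\ge b}\sigma_a^2\Gamma_{ab}^2\le\frac{200k\rho^2}{d}.
\]
Then $\sigma_k(B)^2\ge\sigma_k(L)^2\ge\sigma^2/2$, $\|B-B_k\|_F\le10\rho$, and $\sigma_{k+1}(B)^2\le\|E\|^2\le\sigma^2/4$. The law of $B$ is invariant under orthogonal maps of $\R^d$. So by Lemma \ref{lem:generic}, except with probability $0.01$, its leading right singular subspace has $\gamma\ge c/\sqrt d$. Theorem \ref{thm:main} now gives the rank-$k$ scores of $B$ within $\epsilon/2$ at the stated cost.

It remains to compare the scores of $B$ with those of $A$ when $d<n$. Let $B_k=U_B\Sigma_BV_B^T$, let $P$ project onto the row space of $L$, and put
\[
R=(I-U_kU_k^T)U_B=EV_B\Sigma_B^{-1}.
\]
From $V_B=B^TU_B\Sigma_B^{-1}$ we get $(I-P)V_B=(I-P)E^TR\,\Sigma_B^{-1}$. Hence
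\[
\|R\|\le\frac{\|EP\|}{\sigma_k(B)}+\frac{\|E\|^2}{\sigma_k(B)^2}\|R\|\le\frac{\sqrt2\,\|EP\|}{\sigma}+\frac12\|R\|.
\]
Moreover, $\|EP\|_F^2=\sum_{a>k}\sigma_a^2\|P\tilde v_a\|^2\le400k\rho^2/d$. So $\|R\|\le60\sqrt{k\tau/d}\le\epsilon/2$ for large $C$. The ranges of $U_B$ and $U_k$ have equal dimension, so $\|U_BU_B^T-U_kU_k^T\|=\|R\|$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We give four families of hard matrices. In each, the task is to estimate the score of the first row with success probability $2/3$, and we count reads in the worst case.

\subsection{The tail term and the condition on the subspace}
The first two families encode approximate counting. For $\epsilon\le1/18$ and $0<\phi\le1/4$, put
\[
\alpha=18\epsilon,\quad N=\lceil100/(\alpha^2\phi)^2\rceil,\quad w_0=\lceil\phi N\rceil,\quad w_1=\lceil(1+\alpha)w_0\rceil\le2w_0.
\]

\begin{Lemma}\label{lem:count}
Suppose a string of $N$ bits has weight $w\in\{w_0,w_1\}$. Estimating $w_0/(w_0+w)$ within $\epsilon$ takes $\Omega(1/(\phi\epsilon^2))$ randomized queries and $\Omega(1/(\epsilon\sqrt\phi))$ quantum queries.
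\end{Lemma}

\begin{proof}
The two values differ by at least $\alpha/6=3\epsilon$, so the estimate determines $w$. Take a uniformly random string of weight $w$. The answers to $q\le1/(\alpha^2\phi)$ distinct queries are within $q^2/N\le0.01$, in total variation, of independent bits with mean $w/N$. The relative entropy between the two kinds of bit is $O(\alpha^2\phi)$. Pinsker's inequality gives $q=\Omega(1/(\alpha^2\phi))$. Nayak and Wu \cite{NW99} prove that distinguishing the two weights takes $\Omega(\sqrt{w_0(N-w_0)}/(w_1-w_0))$ quantum queries.
\end{proof}

\begin{Example}\label{ex:tail}
Let $4/K\le\tau\le1/2$. Put $\phi=1/(K\tau)$, $x=\tau^{-1/2}$ and $y=\sqrt{x^2-1}$. The first two rows are $\sqrt{w_0}\,(1,-1,0)$ and zero. Each of the $N$ bits then contributes a pair of rows,
\[
\begin{pmatrix}x&x&x\\0&0&0\end{pmatrix}\ \text{ for a }0,\qquad
\begin{pmatrix}y&y&x\\1&-1&0\end{pmatrix}\ \text{ for a }1.
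\]
\end{Example}

\begin{Theorem}\label{thm:lbtail}
There is an absolute constant $\gamma_0>0$ such that the following holds for $4/K\le\tau\le1/2$ and $\epsilon\le1/18$. The task of Theorem \ref{thm:main}, with $k=2$, $n=3$, $\gamma=\gamma_0$, $m={\rm poly}(K/\epsilon)$ and parameters at most $K$ and $\tau$, requires $\Omega(K\tau/\epsilon^2)$ randomized reads and $\Omega(\sqrt{K\tau}/\epsilon)$ quantum reads.
\end{Theorem}

\begin{proof}
In Example \ref{ex:tail}, the two kinds of pair have the same sum of squares in each column. So a read involving more than one row is independent of the bits, and any other read depends on at most one bit.

Every row is parallel or orthogonal to $b=(1,-1,0)^T$. Hence $b$ is an eigenvector of $A^TA$, with eigenvalue $2(w_0+w)\in[4w_0,6w_0]$. On $b^\perp$, the larger eigenvalue is at least $3x^2(N-w)>6w_0$. The smaller one is at most the sum of the squared distances of the rows in $b^\perp$ from the line through $(1,1,1)$. This sum is at most $2w(x-y)^2\le4w_0\tau$.

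So $\sigma_2^2=2(w_0+w)$ and the gap condition holds. We may take $\sigma^2=4w_0$ and $\rho^2=\tau\sigma^2$, and then
\[
\frac{\|A\|_F^2}{\sigma^2}=\frac{3Nx^2+2w_0}{4w_0}\le\frac{3K}{4}+\frac12\le K.
\]
The leading eigenvector is a nonnegative combination of $(x,x,x)$ and $(y,y,x)$. So $\V_2$ is spanned by $b$ and $(t,t,1)^T$ for some $t\in[1/\sqrt2,1]$. The vectors $(t,1)$, $(t,-1)$, $(1,0)$ are pairwise nonparallel, hence quadric-free. By continuity and compactness, $\gamma(\V_2)\ge\gamma_0$.

Finally, $\ell_1^{(2)}=w_0/(w_0+w)$, and Lemma \ref{lem:count} applies.
\end{proof}

\begin{Example}\label{ex:quadric}
Let $\V$ have dimension $r$ and $\gamma(\V)=0$, and let the columns of $V$ be an orthonormal basis of it. Choose a symmetric $Q$ with $\diag(VQV^T)=0$, scaled so that $\|Q\|=1$ and $Qv=v$ for a unit vector $v$. Both $G_0=I-vv^T$ and $G_1=G_0+Q$ are positive semidefinite. Put $\phi=\kappa^{-2}$. Divide the rows into dyadic blocks of equal size at least $r$. The first row is $\sqrt{w_0}\,(Vv)^T$. Each of the $N$ bits has its own later block, which contains $G_\beta^{1/2}V^T$ if the bit is $\beta$. All other rows are zero.
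\end{Example}

\begin{Theorem}\label{thm:lbquadric}
Let $\gamma(\V)=0$, $\kappa\ge3$ and $\epsilon\le1/18$. On matrices with known row space $\V$ and condition number at most $\kappa$, estimating $\ell_1$ within $\epsilon$ requires $\Omega(\kappa^2/\epsilon^2)$ randomized reads and $\Omega(\kappa/\epsilon)$ quantum reads. The implied constants do not depend on $\V$.
\end{Theorem}

\begin{proof}
In Example \ref{ex:quadric}, the two kinds of block have the same column norms. So each read depends on at most one bit. The matrix $V^TA^TAV$ has the eigenvalue $w_0+w$ on $v$, and its other eigenvalues lie in $[N-w,N+w]$. Since $N\ge5w_0$, the squared condition number is at most $(N+w)/(2w_0)\le\kappa^2$. Also $\ell_1=w_0/(w_0+w)$. Lemma \ref{lem:count} applies.
\end{proof}

\subsection{The inner nodes and the cost of the search}
For vectors $b,z$ with positive entries, let $z'$ be the entrywise square root of $b\circ b+z\circ z$. The pairs of rows $(b,z)$ and $(z',0)$ have the same column norms, but only the first repeats the row $b$. The map $(b,z)\mapsto(b,z')$ is a diffeomorphism onto an open set. So a property that holds for almost every pair of vectors holds, for almost every $(b,z)$, for both $(b,z)$ and $(b,z')$.

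\begin{Example}\label{ex:sample}
By Lemma \ref{lem:generic}, fix positive $a,b,z\in\R^6$ such that $[a,b,z]$ and $[a,b,z']$ both have quadric-free rows. Let the first two rows of $A$ be $b$ and $\lambda a$, where $\lambda\ge1$. One of the other $m/2-1$ pairs of rows, chosen uniformly, is $(b,z)$ or $(z',0)$. All other rows are zero.
\end{Example}

\begin{Theorem}\label{thm:lbsample}
Let $\kappa$ and $m$ exceed an absolute constant. In the sample model, estimating $\ell_1$ within $1/5$ requires $\Omega(\min\{m,\kappa^2\})$ operations on $m\times6$ matrices of rank $3$ with quadric-free columns and condition number at most $\kappa$.
\end{Theorem}

\begin{proof}
In Example \ref{ex:sample}, $\ell_1$ is $1/2$ in the first case and $1$ in the second. The condition number is $O(\lambda)$, so we may take $\lambda=\Theta(\kappa)$. The column norms depend neither on the case nor on the position of the hidden pair. We can therefore couple all runs so that they agree until a hidden row is sampled or named. Each sample is a hidden row with probability $O(\lambda^{-2})$. The first $q$ operations name a hidden row with probability $O(q/m)$. So $q(\lambda^{-2}+1/m)=\Omega(1)$.
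\end{proof}

Algorithm \ref{alg:exact} solves the same problem with $O(\log m)$ reads. The last family hides $\Omega(r)$ such pairs behind noise, so that each step of each binary search costs $\Omega(r^2)$ reads.

\begin{Example}\label{ex:search}
Let $r\ge3$, $n\ge D_r$, $k=\lfloor r/2\rfloor$ and $g=r-1-k\ge r/4$. Fix $Y\in\R^{n\times k}$ and positive $b,z_1,\dots,z_g\in\R^n$ with two properties. First, $Y$ satisfies Lemma \ref{lem:generic}a). Second, any $D_r$ rows of $[Y,b,z_1,\dots,z_g]$ are quadric-free, also after replacing any of the $z_t$ by $z_t'$. Almost every choice has both properties.

Divide the rows into dyadic blocks of equal size in $[r,2r)$. The last $k$ rows of block $\nu$ are $G_\nu^{1/2}Y^T$. Here the $G_\nu$ are independent symmetric matrices, and the entries of $G_\nu-I$ on and above the diagonal are independent centered Gaussians. Their variance is so small that all $G_\nu$ are positive definite with probability at least $0.99$.

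The first row of $A$ is $\theta b$, where $\theta>0$ will be small. After the first block, take $g$ consecutive zones of $N=\lfloor m/(2r^2)\rfloor$ blocks each. In zone $t$, choose a \emph{secret block} $\nu_t$ uniformly and independently. In the distribution $\mathcal D_0$, the first two rows of each $\nu_t$ are $(\theta z_t',0)$. The distribution $\mathcal D_t$ is the same, except that those of $\nu_t$ are $(\theta b,\theta z_t)$. All remaining rows are zero.
\end{Example}

\begin{Theorem}\label{thm:lbexact}
There are absolute constants $c,C>0$ such that the following holds for $r\ge3$, $n\ge D_r$ and $m\ge(Cr)^{10}$. Suppose a randomized algorithm makes at most $q$ reads and estimates $\ell_1$ within $1/5$ on every $m\times n$ matrix of rank $r$ in which any $D_r$ columns are quadric-free. Then $q\ge c\,r^3\log m$.
\end{Theorem}

\begin{proof}
We use Example \ref{ex:search}. A read whose rows form a proper subset of a block $\nu$ is said to \emph{open} $\nu$. We then reveal $G_\nu$ and the whole block. Any other read covers an interval $\mathcal I$ of blocks and an interval $J$ of columns. Apart from the known contribution of the first row, its answer is
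\begin{equation}\label{eq:answer}
\sum_{\nu\in\mathcal I}\Tr(G_\nu\Phi_J)+\theta^2\sum_{t:\,\nu_t\in\mathcal I}\ \sum_{j\in J}(z_t')_j^2 ,
\end{equation}
under every one of the distributions. We call the two block boundaries that delimit $\mathcal I$ the \emph{ends} of the read. If some $G_\nu$ is not positive definite, we still answer by \eqref{eq:answer}, and we stop the run if it opens such a block or exceeds $q$ reads.

\emph{Step 1: many secret blocks are opened.}
When all $G_\nu$ are positive definite, $A$ satisfies the hypothesis. In that case $\ell_1=1$ under $\mathcal D_0$ and $\ell_1=1/2$ under $\mathcal D_t$. So the output exceeds $3/4$ with probability at least $0.66$ under $\mathcal D_0$, and at most $0.34$ under $\mathcal D_t$. With the same random choices, the two runs agree until $\nu_t$ is opened. Hence under $\mathcal D_0$ each $\nu_t$ is opened with probability at least $0.3$. It follows that at least $g_0=\lceil g/10\rceil$ secret blocks are opened with probability at least $0.2$.

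\emph{Step 2: simulation with few comparisons.}
We simulate the run on $\mathcal D_0$ using two kinds of question about the secret blocks. A \emph{probe} asks whether a given block is secret. A \emph{comparison} asks on which side of a given block boundary each secret block lies. Since the zones are disjoint intervals, a comparison has at most two possible answers.

The simulator probes each block when it is first opened. A \emph{gap} is the set of boundaries between two consecutive unopened blocks. It is \emph{heavy} if it contains more than $D_k/2$ ends of the reads so far, counted with multiplicity and including the current read. Before answering a read, the simulator makes a comparison in each heavy gap that does not yet contain a compared boundary. Charge this comparison to the ends in the gap. Opening blocks never splits a gap, so no end is charged twice. Thus there are at most $q$ probes and $4q/D_k$ comparisons.

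Treat the opening of $\nu$ as $D_k$ successive measurements, one for each entry of $G_\nu$. Then every answer is a linear functional of the Gaussian vector $(G_\nu)_\nu$, plus $\theta^2$ times a function of the secret blocks. There are two cases.

Suppose the new functional is not in the span of the earlier ones. Condition on the secret blocks and the earlier answers. The new answer is then Gaussian. Its variance is positive and known to the simulator, and its mean is a known affine function of the earlier answers plus $O(\theta^2)$. There are only finitely many possible sequences of functionals, so the implied constant and a lower bound on the variance can be chosen independently of $\theta$ and of the run. The simulator draws from this Gaussian with the $O(\theta^2)$ term omitted. The error in total variation is $O(\theta^2)$.

Suppose instead that the new functional is in the span of the earlier ones. Take a linear relation among the functionals in which the new one has coefficient $1$. Let $c_e$ be the coefficient of the read $e=(\mathcal I_e,J_e)$ of type \eqref{eq:answer}, and put
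\[
f_\nu=\sum_{e:\,\nu\in\mathcal I_e}c_e\mathbf 1_{J_e}\in\R^n.
\]
The same linear combination of the answers equals $\theta^2\sum_tf_{\nu_t}^T(z_t'\circ z_t')$. So the simulator can answer exactly if it knows each $f_{\nu_t}$. This is clear when $\nu_t$ has been opened.

For an unopened block $\nu$, the coefficient of $G_\nu$ in the relation must vanish, so $\sum_j(f_\nu)_jy_jy_j^T=0$. Let $\nu$ and $\nu'$ be consecutive unopened blocks whose gap is not heavy. Then $f_{\nu'}-f_\nu$ is a combination of the indicators of at most $D_k/2$ intervals. It is therefore a combination of the indicators of at most $D_k$ disjoint sets, and Lemma \ref{lem:generic}a) gives $f_{\nu'}=f_\nu$. Now take two unopened blocks that are both possible positions for $\nu_t$, given the comparisons. No compared boundary lies between them, so no heavy gap does. They therefore have the same vector $f_\nu$, and the simulator knows $f_{\nu_t}$.

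For small enough $\theta$, Step 1 now shows that the simulator probes $g_0$ secret blocks with probability at least $1/8$.

\emph{Step 3: counting.}
Fix the random choices of the simulator. Its run up to the $g_0$-th successful probe is determined by the answers to the comparisons and by which probes succeed. So there are at most $2^{4q/D_k}q^{g_0}$ such runs. Each fixes the positions of $g_0$ secret blocks, and so has probability at most $N^{-g_0}$. Hence
\[
2^{4q/D_k}(q/N)^{g_0}\ge1/8.
\]
For large $C$ we have $N\ge\max\{2^{12},\sqrt m\}$ and $\sqrt N\ge r^3\log m$. If $q>\sqrt N$, we are done. Otherwise
\[
\frac{4q}{D_k}\ge\frac{g_0}{2}\log_2N-3\ge\frac{g_0}{4}\log_2N.
\]
Since $D_k\ge r^2/18$ and $g_0\ge r/40$, this gives $q=\Omega(r^3\log m)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The trees behind the sample model hold much more information about leverage scores than sampling extracts from them. If the leading right singular subspace has $\gamma>0$, then up to logarithms the condition number and the accuracy enter the cost only through $K\tau/\epsilon^2$, and this term cannot be avoided. If the rank is exactly $r$, they do not enter at all, and the cost is $\Theta(r^3\log m)$. If $\gamma=0$, or if only the sample model is available, a quadratic dependence on the condition number is necessary.

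The method needs at least $k(k+1)/2$ columns, so it suits ranks below about $\sqrt{2n}$. The test matrices of \cite{ZX21} lie outside this range, and our results are purely theoretical. We do not claim that the powers of $k$, $n$ and $1/\gamma$ in Theorem \ref{thm:main}, or the power of $d$ in Corollary \ref{cor:haar}, are optimal. It also remains open whether a quantum algorithm that reads the trees can attain the lower bound $\sqrt{K\tau}/\epsilon$ of Theorem \ref{thm:lbtail}.

\end{document}
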